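# AN EFFICIENT APPROXIMATION SCHEME FOR SCHEDULING UNRELATED PARALLEL MACHINES WITH RELEASE DATES

Claude

*Autonomous unpublished manuscript*

Jobs arrive at given release dates, and each must be run without interruption on one of $m$ unrelated parallel machines. The maximum flow time is to be minimized. A randomized linear programming heuristic is shown to come within a factor $1+\varepsilon$ of the optimum in expected time $(m/\varepsilon)^{O(m)}$ times a fixed polynomial in the input length. The previous approximation scheme needs time $(n/\varepsilon)^{O(m)}$ for $n$ jobs. A variant, which succeeds with probability at least 1/2, uses $n(m\varepsilon^{-1}\log n)^{O(m)}$ arithmetic operations. When the jobs also have deadlines that can all be met, a schedule is found in which no job is late by more than $\varepsilon$ times the longest time window, in expected time $(m/\varepsilon)^{O(m/\varepsilon)}$ times a fixed polynomial. These results follow from a general method for keeping additive counters within bounds over a long horizon without accumulating rounding errors.

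## 1. Introduction

We study the following problem. There are $n$ jobs and $m$ machines. Job $j$ cannot start before its *release date* $r_j$, and it occupies machine $i$ for a positive *processing time* $p_{ij}$ if it is assigned there. Jobs are not interrupted, and a machine handles one job at a time. If job $j$ is completed at time $C_j$, its *flow time* is $C_j-r_j$. We seek a schedule that minimizes the maximum flow time $F_{\max}$, and we denote the minimum by $F^*_{\max}$. All data are rational, $L$ is the length of the input, and $0<\varepsilon\le 1/2$.

When all release dates are zero, the objective is the maximum completion time. For this case Potts [15] solves a linear program and then enumerates the assignments of at most $m-1$ fractional jobs. This gives ratio 2 with an exponential dependence on $m$ alone. Lenstra, Shmoys and Tardos [12] achieve ratio 2 in polynomial time and show that any ratio below 3/2 is NP-hard. Jansen and Porkolab [9] achieve ratio $1+\varepsilon$ in time $n(m/\varepsilon)^{O(m)}$, improving the dynamic program of Horowitz and Sahni [8]. Potts ends his paper by observing that his method does not seem to extend to release dates, deadlines or precedence constraints, because the linear program then leaves too many jobs fractional.

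For maximum flow time, the known results reflect this difficulty. Bansal and Kulkarni [2] round the linear program with ratio $O(\log n)$. Bansal, Rohwedder and Svensson [3] bound its integrality gap by $O(\sqrt{\log n})$ and relate it to prefix discrepancy. Anand et al. [1] obtain a constant ratio when the machines are made faster. Mastrolilli [14] achieves ratio $1+\varepsilon$ by dynamic programming in time $(n/\varepsilon)^{O(m)}$. To our knowledge, no approximation scheme was known in which the exponent of $n$ is independent of $m$.

The obstacle is the accumulation of errors. A machine may stay busy for a period far longer than $F^*_{\max}$, and every rounding error made during that period is passed on to later jobs. The dynamic program therefore records each of the $m$ backlogs to a precision that is polynomially small in $n$.

We use a grid whose spacing is only logarithmically small in $n$. Our linear program holds a distribution on this grid for each stage, and it requires consecutive distributions to agree only in their moments of low degree. Its solution guides a random walk that uses the exact processing times. The walk is displaced once, at the start, and makes no further error.

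Several ingredients come from other fields. Relaxing a dynamic program by means of test functions or moments is familiar from de Farias and Van Roy [5] and Lasserre et al. [11]. Lemma 1 rests on the classical moment property of dithered quantization; see Gray and Stockham [7]. Walks that preserve a smooth distribution are used in discrepancy theory, for example by Liu, Sah and Sawhney [13]. Our contribution is a finite linear program, and a way of rounding it, whose error does not grow with the horizon.

Section 2 presents the heuristic for a general problem with $d$ counters. Section 3 derives a randomized approximation scheme for $F_{\max}$ with expected time $(m/\varepsilon)^{O(m)}L^{O(1)}$, together with a variant that uses almost linearly many arithmetic operations for fixed $m$ and $\varepsilon$. It then treats deadlines and flow shops, with lateness bounded by $\varepsilon$ times the longest time window. Section 4 contains concluding remarks.

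## 2. The linear programming heuristic

Distances are measured in the maximum norm, while $|y|$ denotes the Euclidean norm.

In the *counter problem* there are $d$ counters and $N\ge2$ stages. Stage $t$ has a finite set $A_t$ of *actions*, and these sets are disjoint. Action $a$ has a rational *move* $v_a\in\mathbb R^d$ and a *guard* $Q_a$, which is a non-empty rational box. Both $Q_a$ and $Q_a+v_a$ lie in $[0,1]^d$. A *plan* selects one action $a_t\in A_t$ at each stage, and it determines the positions

$$z_1=0,\qquad z_{t+1}=z_t+v_{a_t}.$$

The plan is *feasible* if $z_t\in Q_{a_t}$ for all $t$. It is *$\varepsilon$-feasible* if $z_t$ is within distance $\varepsilon$ of $Q_{a_t}$ for all $t$. Only the guards are relaxed in this definition; the moves are added exactly. By adding a stage, we may assume that $A_1$ consists of one action, with guard $\{0\}$ and move 0.

Let $\rho=1/\lceil4/\varepsilon\rceil$, and let $q$ be the least even integer such that

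$$q\ge 6d\rho^{-2}\ln\big(12N(4d/\rho)^d\big). \tag{1}$$

Put $D=2q$, $h=\rho/(D+1)$ and $\gamma=8^{-q}$. Let $G_a$ be the set of points of the grid $h\mathbb Z^d$ within distance $\rho$ of $Q_a$. For a vector $\nu$ of non-negative integers, write $g^\nu=\prod_i g_i^{\nu_i}$.

The linear program has a variable $w_{ag}\ge0$ for each action $a$ and each $g\in G_a$. It has no objective, and its constraints are

$$\Big|\sum_{a\in A_1}\sum_{g\in G_a}w_{ag}-1\Big|\le\gamma, \tag{2}$$

$$\Big|\sum_{a\in A_t}\sum_{g\in G_a}w_{ag}(g+v_a)^\nu-\sum_{a\in A_{t+1}}\sum_{g\in G_a}w_{ag}\,g^\nu\Big|\le\gamma\qquad\Big(t<N,\ \sum_i\nu_i\le D\Big). \tag{3}$$

Constraints (3) say that the distribution leaving stage $t$, which need not lie on the grid, has almost the same moments as the distribution entering stage $t+1$. Taking $\nu=0$ and using $N\gamma\le1/2$, we see that the total weight of each stage lies between 1/2 and 3/2.

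We next describe how a solution is turned into a plan. Define

$$\varphi(y)=\Big(1-\frac{|y|^2}{4d}\Big)^q,\qquad \beta=\Big(1-\frac{\rho^2}{4d}\Big)^q .$$

Thus $\varphi$ is a polynomial of degree $D$, and it is non-negative everywhere because $q$ is even. For each action and each stage, put

$$f_a(z)=\sum_{g\in G_a}w_{ag}\,\varphi(z-g),\qquad \bar f_t(z)=\sum_{a\in A_t}f_a(z).$$

Choose a positive integer $M$ such that $h$, $\rho/(2d)$ and all coordinates of all moves are multiples of $1/M$. Let $\Lambda=M^{-1}\mathbb Z^d$ and $\Gamma=\Lambda\cap[0,\rho/(2d)]^d$. The fine lattice $\Lambda$ is never enumerated.

The *walk* starts at $Z_1=g+y$. Here $g$ is drawn with probability proportional to its weight at stage 1, and $y$ is drawn independently and uniformly from $\Gamma$. At stage $t$ the walk selects action $a\in A_t$ with probability

$$\frac{f_a(Z_t)}{\bar f_t(Z_t)+\beta}.$$

It *fails* if no action is selected, or if $Z_t$ is at distance more than $2\rho$ from the selected guard. Otherwise it moves to $Z_{t+1}=Z_t+v_a$. If all stages are passed, the selected actions form the plan. We call this combination of linear program and walk heuristic LPW.

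We first show that the linear program is a relaxation.

**Lemma 1.** *If a feasible plan exists, then the linear program has a solution with $w_{ag}\le1$ in which the left-hand sides of (2) and (3) are zero.*

**Proof.** Let $U_0,\ldots,U_D$ be independent and uniform on $[0,h)$, and let $\xi$ be their sum. Round a real number $x$ to the random grid point

$$R(x)=h\lfloor(x+\xi)/h\rfloor .$$

Then $|R(x)-x|\le(D+1)h=\rho$. Also $R(x)=x+\xi-V$, where $V\in[0,h)$ is the remainder of $x+\xi$ modulo $h$.

If all the variables $U_0,\ldots,U_D$ except one are fixed, then $V$ is still uniform on $[0,h)$. Hence $V$ is uniform and independent of any $D$ of these variables. Let $c$ be real and let $0\le k\le D$. Expand $(x+c+\xi-V)^k$ as a polynomial in $U_0,\ldots,U_D,V$. Each monomial has degree at most $D$, so it omits at least one $U_l$. Its expectation is therefore unchanged if $V$ is replaced by a uniform variable $V'$ that is independent of all the $U_l$. It follows that

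$$\mathrm E\,(R(x)+c)^k=\mathrm E\,(x+c+\xi-V')^k .$$

The right-hand side depends on $x$ and $c$ only through $x+c$. Thus $\mathrm E\,(R(x)+c)^k=\mathrm E\,R(x+c)^k$.

Round a vector by rounding its coordinates independently. Multiplying over the coordinates gives

$$\mathrm E\,(R(z)+v)^\nu=\mathrm E\,R(z+v)^\nu \tag{4}$$

for each $\nu$ that occurs in (3). Given a feasible plan, put $w_{a_tg}=\Pr[R(z_t)=g]$, and give all other actions weight zero. Since $z_t\in Q_{a_t}$, the point $R(z_t)$ lies in $G_{a_t}$. Each stage has total weight one, and (4) with $z=z_t$ and $v=v_{a_t}$ shows that the left-hand side of (3) is zero. □

The next lemma shows that every solution can be rounded, whether or not it comes from a plan.

**Lemma 2.** *For any solution of the linear program, the walk passes all stages with probability at least 1/2. When it does so, the resulting plan is $\varepsilon$-feasible.*

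**Proof.** The point $Z_1$ is within $\rho+\rho/(2d)\le2\rho$ of the origin, and the positions of the plan are $z_t=Z_t-Z_1$. If the walk does not fail, then $z_t$ is within $4\rho\le\varepsilon$ of the selected guard. This proves the second assertion.

Until it fails, the walk stays within $2\rho$ of the unit cube, because $Q_a+v_a\subseteq[0,1]^d$. It therefore stays in

$$\Omega=\Lambda\cap[-1/2,3/2]^d .$$

Fix $z\in\Omega$ and regard $\varphi(z-g)$ as a polynomial in $g$. It has degree $D$, and the absolute values of its coefficients sum to at most

$$\Big(1+\frac1{4d}\sum_i(|z_i|+1)^2\Big)^q\le4^q .$$

We have $4^q\gamma=2^{-q}\le\beta$. Combining the constraints (3) with these coefficients gives

$$\sum_{a\in A_t}f_a(z-v_a)\le\bar f_{t+1}(z)+\beta\qquad(z\in\Omega,\ t<N). \tag{5}$$

Let $\pi_t(z)$ be the probability that the walk reaches stage $t$ with $Z_t=z$. Put

$$\kappa=\Big(1-\frac{\rho^2}{16d}\Big)^q,\qquad\lambda=\frac{\kappa|\Gamma|}2 .$$

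We claim that

$$\pi_t(z)\le\frac{\bar f_t(z)+\beta}{\lambda}\qquad(z\in\Omega). \tag{6}$$

Every $y\in\Gamma$ satisfies $|y|^2\le\rho^2/4$, and hence $\varphi(y)\ge\kappa$. Since stage 1 has total weight at least 1/2,

$$\pi_1(z)\le\frac2{|\Gamma|}\sum_{a\in A_1}\ \sum_{g:\,z-g\in\Gamma}w_{ag}\le\frac{\bar f_1(z)}\lambda .$$

Suppose that (6) holds for $t$. Then the probability of reaching stage $t$ at $z$ and selecting action $a$ is at most $f_a(z)/\lambda$. Consequently,

$$\pi_{t+1}(z)\le\frac1\lambda\sum_{a\in A_t}f_a(z-v_a),$$

and (5) gives (6) for $t+1$. This proves the claim.

It remains to bound the probability of failure. By (6), the probability of reaching stage $t$ at $z$ and selecting no action is at most $\beta/\lambda$.

Now let $z\in\Omega$ be at distance more than $2\rho$ from $Q_a$. Every $g\in G_a$ is at distance between $\rho$ and 2 from $z$. Thus $\rho^2\le|z-g|^2\le4d$, which implies that $\varphi(z-g)\le\beta$. Stage $t$ has total weight at most 3/2, so the probability of reaching it at $z$ and selecting such an action is at most $3\beta/(2\lambda)$.

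Summing over $z$ and $t$, the probability of failure is at most

$$\frac{3N\beta|\Omega|}{\lambda}=6N\,\frac\beta\kappa\,\frac{|\Omega|}{|\Gamma|}.$$

We have $|\Omega|\le(2M+1)^d$ and $|\Gamma|=(M\rho/(2d)+1)^d$, so $|\Omega|/|\Gamma|\le(4d/\rho)^d$. With $x=\rho^2/(4d)$,

$$\frac\beta\kappa=\Big(\frac{1-x}{1-x/4}\Big)^q\le e^{-3qx/4}.$$

By (1), the probability of failure is at most 1/2. □

We now turn to the computational requirement. For the almost linear bound we use the following consequence of the main theorem of Dong, Lee and Ye [6]. Consider a system $Bx=b$, $l\le x\le u$ with $V$ variables, where $B$ has full row rank. Suppose that every solution has Euclidean norm at most $R$, and that some solution is at least $r$ away from each of its bounds. Suppose also that a tree decomposition of width $\tau$ is given for the graph on the rows of $B$ in which two rows are adjacent when some column is non-zero in both. Then a solution can be found with an expected number $V(\tau\log(VR/r))^{O(1)}$ of arithmetic operations. In bounds of this kind, an operation on real numbers or a random draw counts as one step.

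**Theorem 1.** *Consider a counter problem with $d$ counters, $A$ actions in total and input length $L$.*

(a) *In expected time $(d/\varepsilon)^{O(d)}L^{O(1)}$, heuristic LPW either proves that there is no feasible plan or finds an $\varepsilon$-feasible plan.*

(b) *If a feasible plan exists, then an $\varepsilon$-feasible plan can be found with probability at least 1/2 using $A(d\varepsilon^{-1}\log A)^{O(d)}$ arithmetic operations.*

**Proof.** By (1),

$$D=O\big(d\varepsilon^{-2}(d\log(d/\varepsilon)+\log N)\big).$$

Hence $|G_a|$ and the number of vectors $\nu$ in (3) are both $(d\varepsilon^{-1}\log N)^{O(d)}$. Since $(\ln N)^d\le d!\,N$, this quantity is $(d/\varepsilon)^{O(d)}N^{O(1)}$.

For (a), solve the linear program by Khachian's algorithm [10]. Its coefficients have length polynomial in $D$ and $L$. If it is infeasible, Lemma 1 shows that there is no feasible plan. Otherwise, repeat the walk until it passes all stages. By Lemma 2, the expected number of attempts is at most two. All the probabilities are rational numbers whose length is polynomial in the size of the linear program, so they can be sampled exactly within the stated expected time.

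For (b), write each constraint in (2) and (3) as an equation with its own slack variable in $[-\gamma,\gamma]$, and impose $0\le w_{ag}\le2$. The slack variables give full row rank. The number of variables is $V=A(d\varepsilon^{-1}\log A)^{O(d)}$, and we may take $R=2\sqrt V$.

A variable of stage $t$ occurs only in the rows that link stage $t$ to its two neighbours, or in (2). This gives a path decomposition of width at most $2(D+1)^d$.

All coefficients have absolute value at most $2^D$. Take the solution of Lemma 1 and add $r=\gamma/(2^{D+1}V)$ to every $w_{ag}$. Every slack then has absolute value at most $\gamma/2$, so this solution is at least $r$ away from all its bounds. Moreover, $\log(VR/r)=O(D+\log V)$.

The algorithm of [6] therefore has the required expected number of operations. Stop it after twice that number. It has found a solution with probability at least 1/2, and one walk then succeeds with probability at least 1/2. The walk evaluates each term of each $f_a$ once, so it also fits within the bound. Three independent attempts succeed with probability at least $1-(3/4)^3>1/2$. □

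## 3. Analysis of heuristic LPW for scheduling problems

We begin with maximum flow time. Number the jobs so that $r_1\le\cdots\le r_n$, and let $\Delta_j=r_j-r_{j-1}$ for $j\ge2$. Once the jobs are assigned, an interchange argument shows that each machine should process its jobs in this order, each as early as possible.

Let $b_i$ denote the *backlog* of machine $i$, which is the amount of assigned work that it has not yet performed. Between the releases of jobs $j-1$ and $j$, each $b_i$ is replaced by $\max\{b_i-\Delta_j,0\}$. If job $j$ is then assigned to machine $i$, the backlog $b_i$ increases by $p_{ij}$, and its new value is the flow time of job $j$. The truncation at zero is not an additive move, so we let the plan choose the idle time.

**Theorem 2.** (a) *A schedule with $F_{\max}\le(1+\varepsilon)F^*_{\max}$ can be found in expected time $(m/\varepsilon)^{O(m)}L^{O(1)}$.*

(b) *For $n\ge2$, such a schedule can be found with probability at least 1/2 using $n(m\varepsilon^{-1}\log n)^{O(m)}$ arithmetic operations.*

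**Proof.** Let $\eta=1/\lceil5/\varepsilon\rceil$, and consider a target value $F$. We construct a counter problem with one counter $x_i$ for each machine. The counters are divided by $2F$ when Theorem 1 is applied. Let $H=[0,(1+\eta)F]^m$ and $\Delta'_j=\min\{\Delta_j,F\}$.

Each job $j\ge2$ first has $m$ *clock stages*. In clock stage $i$, an action chooses $\theta\in\{0,\eta F,2\eta F,\ldots,F\}$ and adds $\theta-\Delta'_j$ to $x_i$. Every job $j$ then has an *assignment stage*, in which an action chooses a machine $i$ and adds $p_{ij}$ to $x_i$. An action with move $v$ has guard $H\cap(H-v)$, and it is discarded if this guard is empty.

Suppose that $F\ge F^*_{\max}$. We construct a feasible plan from an optimal assignment, whose backlogs never exceed $F$. In each clock stage, choose the least $\theta$ that keeps the counter non-negative. We claim that

$$b_i\le x_i\le b_i+\eta F \tag{7}$$

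throughout. An assignment stage adds the same amount to $b_i$ and $x_i$. In a clock stage the new backlog is $\max\{b_i-\Delta'_j,0\}$, because $b_i\le F$. If $\theta=0$, then the new counter is $x_i-\Delta'_j\ge0$, and (7) is preserved. If $\theta>0$, then $b_i\le x_i<\Delta'_j$. The new backlog is then zero and the new counter lies in $[0,\eta F)$. Thus (7) holds, the counters remain in $H$, and the plan is feasible.

Conversely, apply Theorem 1 with tolerance $\eta/2$, which is $\eta F$ in the original units. In any plan that it returns,

$$-\eta F\le x_i\le(1+2\eta)F$$

before and after every stage. Let $b_i$ now be the true backlog under the assignment chosen by this plan. We claim that $b_i\le x_i+\eta F$ throughout. Assignment stages preserve this inequality. If a clock stage changes $x_i$ to $x_i'$, then

$$b_i-\Delta_j\le x_i+\eta F-\Delta'_j\le x'_i+\eta F\qquad\text{and}\qquad0\le x'_i+\eta F,$$

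so the inequality is preserved there too. Every flow time is therefore at most $(1+3\eta)F$.

Finally, let $P=\max_j\min_ip_{ij}$. Then $P\le F^*_{\max}\le nP$. Try the targets $P,(1+\eta)P,(1+\eta)^2P,\ldots$, up to the first that is at least $nP$, and keep the best schedule found. One target lies between $F^*_{\max}$ and $(1+\eta)F^*_{\max}$, and it gives the ratio

$$(1+\eta)(1+3\eta)\le1+5\eta\le1+\varepsilon .$$

Each counter problem has $d=m$ and $O(nm/\varepsilon)$ actions. The two bounds follow from the two parts of Theorem 1. □

For fixed $\varepsilon$, part (a) gives polynomial expected time whenever $m=O(\log n/\log\log n)$. For fixed $m$ and $\varepsilon$, part (b) is linear in $n$ apart from logarithmic factors.

The form of these bounds cannot be improved very much. A dependence on $m$ that is not polynomial is to be expected from the hardness result in [12]. Bringmann, Dürr and Węgrzycki [4] show that, under the exponential time hypothesis, one cannot decide in time $2^{o(n)}T^{o(m)}$ whether jobs with integer processing times fit on $m$ identical machines by time $T$. An approximation scheme with $\varepsilon<1/T$ decides this question. Under the randomized form of the hypothesis, the exponent $O(m)$ of $1/\varepsilon$ in Theorem 2 therefore cannot be replaced by $o(m)$.

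We next allow each job an arbitrary *deadline* $\bar d_j>r_j$. The order of the jobs on a machine must now be chosen as well. Let $W=\max_j(\bar d_j-r_j)$ be the length of the longest time window. The error in the next theorem depends on $W$ but not on the length of the schedule.

**Theorem 3.** *In expected time $(m/\varepsilon)^{O(m/\varepsilon)}L^{O(1)}$, one can either prove that the deadlines cannot all be met or find a schedule that respects the release dates and has $C_j\le\bar d_j+\varepsilon W$ for every job $j$.*

**Proof.** Let $K=\lceil4/\varepsilon\rceil$, $s=W/K$ and $u=s/n$. If two consecutive release dates differ by more than $2W$, we treat the earlier and later jobs separately. We may therefore assume that all release dates lie in $[0,2nW]$. Divide time into *slots* $[ks,(k+1)s)$, of which $O(nK)$ are relevant. The *size* of job $j$ on machine $i$ is $p_{ij}$ rounded down to a multiple of $u$.

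Slot $k$ is *permitted* for job $j$ on machine $i$ if

$$(k+1)s>r_j\qquad\text{and}\qquad ks+p_{ij}\le\bar d_j. \tag{8}$$

With $k_j=\lfloor r_j/s\rfloor$, every permitted slot satisfies $k_j\le k\le k_j+K$.

Consider one machine in a schedule that meets all deadlines. Every job starts in a permitted slot. Call the last job to start in a slot *final*, and call the other jobs that start there *inner*. Let $x_k$ be the total size of the inner jobs of slot $k$, and let $y_k$ be the size of its final job, or zero if there is none. Define

$$b_0=0,\qquad b_{k+1}=\max\{b_k+x_k+y_k-s,\,0\}.$$

By induction, $b_k$ is at most the work remaining at time $ks$ on a job that started earlier. Hence $b_k\le W$. Since a final job starts before its slot ends, we also have

$$b_k+x_k\le s\qquad\text{whenever some job starts in slot }k. \tag{9}$$

We express these conditions as a counter problem. Each machine has a counter $B$ and, for each residue $c$ modulo $K+1$, three counters $X_c$, $Y_c$ and $T_c$. The counters $B$, $X_c$ and $Y_c$ are divided by $W$ when Theorem 1 is applied. The *status* $T_c$ equals 0 if the corresponding slot has received no job, 1/2 if it has received only inner jobs, and 1 if it has received a final job.

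The slots are taken in order. For slot $k$ there is an assignment stage for every job with $k_j=k$, followed by a closing stage for every machine.

An *assignment action* names a machine, a permitted slot with residue $c$, a type (inner or final), and the current value of $T_c$. A final job may not name status 1. The guard requires $T_c$ to have the named value. The move adds the size of the job to $X_c$ or $Y_c$, according to its type, and changes the status accordingly.

A *closing action* for slot $k$, with residue $c$, names a status $\sigma$ and three multiples $b,x,y$ of $u$ in $[0,W]$. If $\sigma>0$, they must satisfy $b+x\le s$. The guard requires

$$(B,X_c,Y_c,T_c)=(b,x,y,\sigma).$$

The move subtracts $x$, $y$ and $\sigma$ from $X_c$, $Y_c$ and $T_c$, and it adds $\max\{b+x+y-s,0\}-b$ to $B$.

All guards are further restricted so that the scaled counters lie in the unit cube before and after the move. Jobs are assigned to slot $k$ only after slot $k-K-1$ has been closed, so two slots never use the same counters at once. By (9), a schedule that meets all deadlines gives a feasible plan.

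Apply Theorem 1(a) with tolerance $\delta=1/(K(4K+6))$, and suppose that it returns a plan. Statuses are multiples of 1/2 and $\delta<1/2$, so all conditions on statuses hold exactly. Each slot therefore receives at most one final job on each machine, and every slot that receives a job is closed with $b+x\le s$.

Fix a machine, and write $b_k,x_k,y_k$ for the values named when slot $k$ is closed. Let slot $l$ receive a job, and let $k\le l$. Closing slot $e$ increases $B$ by at least $x_e+y_e-s$. Before slot $k$ is closed we have $B\ge-\delta W$, and before slot $l$ is closed we have $B\le b_l+\delta W$. Since $b_l+x_l\le s$, it follows that

$$\sum_{e=k}^{l-1}(x_e+y_e)+x_l\le(l-k+1)s+2\delta W. \tag{10}$$

Each of the $2(K+1)$ counters $X_c,Y_c$ starts at zero and is within $\delta W$ of zero after each of its closing stages. Over any range of slots, the total size added to one such counter therefore differs from the total subtracted by at most $2\delta W$. Restoring the true processing times adds at most $nu=s$.

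Consider the jobs of slots $k,\ldots,l-1$ together with the inner jobs of slot $l$. By (10), their total processing time is at most

$$(l-k+1)s+(4K+6)\delta W+s=(l-k+3)s. \tag{11}$$

Now process the jobs in slot order, placing the final job last within each slot. Start each job as early as possible, but start no job of slot $k$ before time $(k+1)s$. By (8), the release dates are respected.

Let job $j$ belong to slot $l$. The period of continuous processing that contains it begins at time $(k+1)s$ with a job of some slot $k\le l$. By (11), job $j$ starts no later than

$$(k+1)s+(l-k+3)s=(l+4)s. \tag{12}$$

Using (8) again, $C_j\le\bar d_j+4s\le\bar d_j+\varepsilon W$.

There are $m(3K+4)=O(m/\varepsilon)$ counters, the tolerance is of order $\varepsilon^2$, and the number of actions is polynomial in $n$, $m$ and $K$. Theorem 1(a) gives the stated time. □

The same construction handles one kind of precedence constraint. In a *flow shop with unrelated parallel machines*, the machines are partitioned into $\mu$ groups. Each job has one operation in each group, and its operations must be performed in the order of the groups, between its release date and its deadline.

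**Corollary.** *The conclusion of Theorem 3 holds for such flow shops, with expected time $(m/\varepsilon)^{O(m^2/\varepsilon)}L^{O(1)}$.*

**Proof.** Take $K=\lceil4\mu/\varepsilon\rceil$. Let one assignment action make the choices for all operations of a job, each subject to (8). If one operation has slot $k$ and processing time $p$, and the next has slot $k'$, require in addition that $ks+p<(k'+1)s$. Every schedule that meets the deadlines satisfies this condition.

Construct the schedule of each machine as before. By (12), the first of the two operations ends before $(k'+5)s$, while the second starts no earlier than $(k'+1)s$. Delaying all machines of group $e$ by $4(e-1)s$ therefore restores the required order. No job is late by more than $4\mu s\le\varepsilon W$. Since $\mu\le m$, there are $O(m^2/\varepsilon)$ counters and $(m/\varepsilon)^{O(m)}$ actions in each assignment stage. □

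## 4. Concluding remarks

Release dates do not force the number of machines into the exponent of $n$. Maximum flow time on unrelated machines can be approximated within $1+\varepsilon$ with a factor $(m/\varepsilon)^{O(m)}$ in the running time, as in the scheme of [9] for maximum completion time. The constants in our exponents are large, and the heuristic is not proposed for practical use in its present form.

Theorem 1 applies to other problems as well. Given rational vectors $v_1,\ldots,v_n$ in $\mathbb R^d$, consider choosing signs to minimize the largest maximum norm of a signed prefix sum. The optimum lies between $\frac12\max_j\|v_j\|_\infty$ and $\sum_j\|v_j\|_\infty$. For a target value, one stage moves the counters to the centre of a cube, and each later stage adds $v_j$ or $-v_j$ while remaining in that cube. Searching over targets approximates this prefix discrepancy within $1+\varepsilon$ in expected time $(d/\varepsilon)^{O(d)}L^{O(1)}$.

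Two limitations remain. First, the walk is randomized. Testing the linear programs for feasibility estimates $F^*_{\max}$ deterministically within a factor $1+\varepsilon$, but we do not know how to construct the schedule deterministically in comparable time. Second, general precedence constraints are not covered. When work can return to a machine that it has already visited, small violations of precedence may add up along the schedule, and a fixed delay for each machine no longer removes them.
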